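# Counting Triangles of Graphs with a Near-Optimal Number of Incomplete Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh et al. recently studied triangle counting when each product with the adjacency matrix returns a random subset of its entries, every entry arriving with probability $p$. They gave a sample-complexity bound for a variant of Hutchinson's estimator. We determine the worst-case complexity of the problem up to logarithmic factors. For graphs with $N$ nodes and at least $\Delta_0$ triangles, relative error $\epsilon$ takes
$$\widetilde\Theta\Big(\frac{N}{p\,\tau^{1/3}}\Big)\ \text{products},\qquad \tau=\max\{1,\epsilon^2\Delta_0\}.$$
The lower bound covers all adaptive algorithms whose query vectors have $O(\log N)$-bit entries. On dense graphs, the upper bound improves the graph dependence of the Hutch++ guarantee quadratically, even for $p=1$. When arrivals are weakly correlated, $\epsilon$ is a small constant and $\Delta_0\le N^2$, the complexity drops to $\widetilde\Theta(N/\Delta_0^{1/3}+N/(p\Delta_0^{1/2}))$. Missing entries then cause at most a polylogarithmic slowdown as long as $p\ge\Delta_0^{-1/6}$. We also give an improved bound for sparse graphs.

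**AMS:** 65C05; 65F35; 68Q17

## 1 Introduction

The triangle count is a basic statistic of a network. A simple graph $\mathcal G$ with $N$ nodes, $M$ edges and adjacency matrix $\mathbf A$ has $\Delta=\frac16\mathsf{Tr}(\mathbf A^3)$ triangles, so $\Delta$ can be estimated from products with $\mathbf A$ by Hutchinson's method [2, 3]. On a distributed machine, some entries of each product may arrive too late to be used.

Ghosh, Horesh, Kalantzis, Lu, Nowicki and Ubaru [1] model this by keeping a random set of rows of each product, each row being kept with probability $p$. Their estimator $L_n$ averages $n$ rescaled quadratic forms, each computed from three incomplete products. Their main result [1, Proposition 2] states that additive error $\eta$ and failure probability $\delta$ are reached once $n\ge Cp^{6}\eta^{-2}\log(1/\delta)$. The constant $C$ depends on the graph and is not specified.

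The exponent of $p$ there is presumably meant to be $-6$. In any case $L_n$ can need $\Omega(p^{-3})$ samples. On a triangle plus isolated nodes, a sample vanishes unless all three row sets meet the triangle, so $\mathsf P[L_n\ne0]\le27np^3$.

We ask how many incomplete products the best estimator needs. Suppose that $\Delta\ge\Delta_0$, and put $\tau=\max\{1,\epsilon^2\Delta_0\}$. We obtain four results.

1. An unbiased estimator using $2qN$ complete products on average has variance exactly $\Delta(1/q-1)^3$ on every graph. Consequently $\widetilde O(N/(p\tau^{1/3}))$ incomplete products give relative error $\epsilon$, however the arrivals are correlated (Theorem 1).
2. For graphs of degeneracy at most $\kappa$, $\widetilde O(p^{-1}\sqrt{M\kappa/\tau})$ products suffice (Theorem 2).
3. For weakly correlated arrivals, the factor $1/p$ can be reduced or removed (Theorem 3).
4. Theorem 1 is optimal in $N,\Delta_0,\epsilon$ and $p$ jointly, and Theorem 3 is optimal for fixed small $\epsilon$ and $\Delta_0\le N^2$, both up to logarithmic factors (Theorem 4).

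Section 2 defines the model and the estimators. Section 3 contains the second moment calculations, the sample complexity and the lower bounds. Section 4 compares the bounds on examples, and Section 5 concludes.

### 1.1 Related work

Trace estimation from partially observed products was studied by Kalantzis et al. [4]. For complete products, the strongest general guarantee for our problem that we know of comes from Hutch++ [5, Theorem 5]. With $O(k)$ products it estimates $\mathsf{Tr}(\mathbf A^3)$ to within $(k^{-1}\sum_{i>k}\lambda_i^6)^{1/2}$, where the eigenvalues of $\mathbf A$ are ordered by decreasing modulus. Since $\lambda_i^2\le 2M/i$, relative error $\epsilon$ costs
$$O(R^2\epsilon^{-2/3})\ \text{products},\qquad R=M^{1/2}/\Delta_0^{1/3}.\tag{1}$$
Theorem 1 replaces this by $\widetilde O(R\epsilon^{-2/3})$ when $M=\Theta(N^2)$. Theorem 2 gives $\widetilde O(R^{3/2}\epsilon^{-1})$ at every density. Hutch++ can remain preferable for rapidly decaying spectra, or for sparse graphs at very high accuracy. On the other side, Sun et al. [6] proved that triangle detection needs $\Omega(N/\log N)$ complete products.

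Several of our ingredients have precedents.

- Klusowski and Wu [7] use negative weights to cancel all covariances when counting edges by neighborhood sampling. They note that this cannot be done completely for cliques in their model. Our first estimator achieves it for triangles by means of a second product.
- Sampling nodes at rate $\Delta^{-1/3}$ is familiar from triangle detection [8]. Charging triangles to nodes that lie in few triangles goes back at least to Eden et al. [9].
- The quantity $M\kappa$ appears in exact counting [10] and in streaming [11]. Our second estimator uses the peeling procedure of [12] and the power-sum reconstruction of [13].
- Our lower bound simulates products by a communication protocol, as in [5, 6]. It combines the information method of [14] with a spectral argument in the spirit of the Gap-Hamming lower bounds [15, 16]. A related composition yields streaming lower bounds for triangle counting in [17].

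### 1.2 Notations

Bold letters denote vectors and matrices. The nodes are $[N]=\{1,\dots,N\}$, the vector $\mathbf e_v$ is a coordinate vector, and $\mathbf 1_V$ is the indicator vector of a set $V$. Node $v$ has neighborhood $\Gamma(v)$ and lies in $t_v$ triangles, so $\sum_vt_v=3\Delta$. A graph has degeneracy at most $\kappa$ if every subgraph has a node of degree at most $\kappa$. One can always take $\kappa\le\sqrt{2M}$.

Entropy $H$ and mutual information $I$ are measured in bits. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log N$.

## 2 New estimators with incomplete matrix-vector products

An *incomplete product* with a vector $\mathbf x$ returns a random set $\mathcal T\subseteq[N]$, possibly empty, together with the entries $[\mathbf{Ax}]_i$ for $i\in\mathcal T$. The set is drawn afresh each time from a fixed law, independently of everything else.

**Assumption 1.** There is a known $p\in(0,1]$ such that $\mathsf P[i\in\mathcal T]=p$ for all $i$.

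This is the first half of the assumption in [1], and it is in force throughout. The next condition is used only for the third estimator.

**Assumption 2.** There is a known constant $\alpha\ge1$ such that $\mathsf P[i,j\in\mathcal T]\le\alpha p^2$ for all $i\ne j$.

It holds with $\alpha=1$ for independent arrivals and for uniform subsets of a fixed size.

Let $\Delta_0\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/3$. An *$(\epsilon,\delta)$-estimator* is a randomized adaptive algorithm whose output lies within $\epsilon\Delta$ of $\Delta$ with probability at least $1-\delta$, for every graph with $\Delta\ge\Delta_0$. Its cost is the number of incomplete products.

All our query vectors have integer entries in $[0,2N]$. Some limit on precision is necessary for the problem to be meaningful, since the vector with entries $2^i$ reveals every returned row of $\mathbf A$ in full. A *complete product* is obtained by repeating a query until all rows have arrived.

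### 2.1 An inclusion-exclusion estimator

Put each node in a set $\mathcal S$ independently with probability $q$. Let $\mathbf S$ be diagonal, with $S_{vv}=1/q$ for $v\in\mathcal S$ and $S_{vv}=0$ otherwise. Define
$$\widehat\Delta_1=\tfrac12\mathsf{Tr}(\mathbf{SA}^3)-\tfrac12\mathsf{Tr}(\mathbf{SASA}^2)+\tfrac16\mathsf{Tr}\big((\mathbf{SA})^3\big).\tag{2}$$
All three traces are determined by the vectors $\mathbf{Ae}_v$ and $\mathbf A(\mathbf{Ae}_v)$ for $v\in\mathcal S$. Thus (2) needs $2|\mathcal S|$ complete products, all with binary vectors.

### 2.2 An estimator for sparse graphs

Suppose that $\mathcal G$ is known to have at most $M$ edges and degeneracy at most $\kappa$. Define
$$V_0=[N],\qquad V_{j+1}=\{v\in V_j:|\Gamma(v)\cap V_j|>4\kappa\}.$$
Each step takes one complete product. The set $V_j$ spans at most $\kappa|V_j|$ edges, so $|V_{j+1}|\le|V_j|/2$ and there are $O(\log N)$ layers $V_j\setminus V_{j+1}$.

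Order the nodes by layer, breaking ties by index. For $w\in V_j\setminus V_{j+1}$ put
$$\Gamma^+(w)=\Gamma(w)\cap V_j,\qquad d_w=|\Gamma^+(w)|\le4\kappa,$$
and let $d_*=\sum_wd_w\le2M$. The numbers $d_w$ are known from the products above.

Let $f_w$ count the triangles whose first node is $w$. Their other nodes lie in $\Gamma^+(w)$. Any single $f_w$ can be computed with two complete products: $\mathbf{Ae}_w$ gives the set $V$ of later neighbors of $w$, and $f_w=\frac12\mathbf 1_V^\top\mathbf{A1}_V$.

Fix an integer $1\le k\le\kappa$, and draw $\mathcal S$ as above with $q=k/\kappa$. Let $g_w$ count the triangles whose first node is $w$ and whose other two nodes lie in $\mathcal S$. Set $\hat f_w=g_w/q^2$ if $qd_w>1$, and $\hat f_w=0$ otherwise. Finally, draw $w_1,\dots,w_k$ independently with probabilities $d_w/d_*$, and define
$$\widehat\Delta_2=\sum_w\hat f_w+\frac1k\sum_{i=1}^k\frac{d_*}{d_{w_i}}\big(f_{w_i}-\hat f_{w_i}\big).\tag{3}$$
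The proof of Theorem 2 shows how to obtain all the $g_w$ at once.

### 2.3 A multilevel estimator

The third estimator leaves most of its products incomplete. Fix $\beta\ge1$ and let $J=\lfloor\frac16\log_2\Delta_0\rfloor$. For $0\le j\le J$ put
$$\theta_j=2^j\sqrt{\Delta_0},\qquad m_j=\Big\lceil\frac{\beta N\theta_j}{\Delta_0}\Big\rceil,\qquad r_j=\Big\lceil\frac{4^{-j}}p\Big\rceil,\qquad\pi_j=1-(1-p)^{r_j}.$$
At each level $j$, perform $m_j$ independent trials of the following form.

1. Choose a uniform node $w$ and query $\mathbf e_w$ exactly $r_j$ times. Let $\mathcal U$ be the union of the returned row sets. This reveals $V=\Gamma(w)\cap\mathcal U$.
2. Query $\mathbf e_w+2\cdot\mathbf 1_V$ exactly $r_j$ times, and let $\mathcal U'$ be the union of the returned row sets. For $u\in\mathcal U'$ the answer is $A_{uw}+2|\Gamma(u)\cap V|$, which determines both summands.

The *records* of the trial are the ordered triples $(w,u,v)$ that form a triangle with $u\in\mathcal U'$ and $v\in\mathcal U$. Each has weight $N/(2m_j\pi_j^2)$. The records are not listed explicitly. However, each $u\in\mathcal U'$ is the second entry of exactly $A_{uw}|\Gamma(u)\cap V|$ of them, so the total weight $W$ over all trials is known.

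The *owner* of a triangle is its node $v$ with the smallest $t_v$, ties broken by index. The *level* of a node $w$ is the largest $j\le J$ with $t_w\ge\theta_j$, or $0$ if there is none. A record $(w,u,v)$ is *good* if $w$ owns the triangle and the level of $w$ equals the level of the trial. Let $W^*$ be the total weight of the good records.

To finish, draw $k$ records independently with probabilities proportional to their weights, and output
$$\widehat\Delta_3=W\cdot(\text{fraction of the drawn records that are good}).\tag{4}$$
If $W=0$, output $0$.

One draw is carried out as follows. Choose a trial and a node $u$ according to the known weights and counts. Obtain $\Gamma(u)$ from a complete product, and choose $v$ uniformly in $\Gamma(u)\cap V$. The values $t_w,t_u,t_v$ decide whether the record is good, and each costs two complete products. A draw therefore costs $O(1)$ complete products.

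## 3 Analysis of the algorithms

### 3.1 Technical lemmata

**Lemma 1.** (a) A complete product costs at most $(2+\ln N)/p$ incomplete products in expectation.

(b) Suppose that a procedure has relative error at most $\epsilon$ with probability at least $7/8$, and expected cost at most a known number $B\ge1$. Then there is an $(\epsilon,\delta)$-estimator that always costs $O(B\log(1/\delta))$.

*Proof.* (a) The expectation is at most $\sum_{r\ge0}\min\{1,N(1-p)^r\}\le\lceil p^{-1}\ln N\rceil+1/p$.

(b) Stop the procedure if it is about to exceed $8B$ products. By Markov's inequality it now fails with probability at most $1/4$. Take the median of $O(\log(1/\delta))$ independent runs. ∎

**Lemma 2.** Given $V\subseteq[N]$ and an integer $K$, there are $2K$ complete products that determine $\Gamma(w)\cap V$ for every $w$ with $|\Gamma(w)\cap V|\le K$.

*Proof.* Take a prime $P\in(N,2N]$. For $0\le j<2K$, query the vector whose $i$-th entry is $i^j\bmod P$ for $i\in V$ and $0$ otherwise. Suppose that two sets of size at most $K$ give the same answers. The difference of their indicator vectors has at most $2K$ nonzero entries and is annihilated modulo $P$ by a Vandermonde matrix with $2K$ rows. Hence it is zero. ∎

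The last lemma is used for the lower bound.

**Lemma 3.** Let $\mathbf x,\mathbf y\in\{0,1\}^\ell$ be independent random vectors, each of entropy at least $0.99\ell$. If all singular values of $\mathbf B\in\mathbb R^{\ell\times\ell}$ are at least $\sigma>0$, then
$$\mathsf{Var}(\mathbf x^\top\mathbf{By})\ge2\cdot10^{-8}\sigma^2\ell.$$

*Proof.* Let $\mu_i$ be the eigenvalues of the covariance matrix $\mathbf\Sigma_x$, so that $\sum_i\mu_i\le\ell/4$. Add to $\mathbf x$ an independent uniform vector in $[0,1]^\ell$. The sum has differential entropy $H(\mathbf x)$ and covariance $\mathbf\Sigma_x+\mathbf I/12$. Since a Gaussian maximizes entropy for a given covariance,
$$H(\mathbf x)\le\frac\ell2\log_2\frac{\pi e}6+\frac12\sum_i\log_2(1+12\mu_i).$$

Suppose that a fraction $\vartheta\le0.51$ of the $\mu_i$ are at least $\gamma=10^{-3}$. Apply Jensen's inequality to these, and note that $\vartheta\log_2(1+3/\vartheta)$ is increasing. This gives
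$$H(\mathbf x)/\ell\le0.255+0.255\log_2(1+3/0.51)+\tfrac12\log_21.012<0.98,$$
a contradiction. Thus $\mathbf\Sigma_x\succeq\gamma\mathbf P$, and likewise $\mathbf\Sigma_y\succeq\gamma\mathbf Q$, for orthogonal projectors of rank at least $0.51\ell$.

Next, $\mathbf{BQB}^\top\succeq\sigma^2\mathbf Q'$, where $\mathbf Q'$ projects onto the range of $\mathbf{BQ}$ and has the same rank as $\mathbf Q$. From $\mathsf{Tr}((\mathbf I-\mathbf P)(\mathbf I-\mathbf Q'))\ge0$ we get $\mathsf{Tr}(\mathbf{PQ}')\ge0.02\ell$.

Finally, expand $\mathbf x^\top\mathbf{By}$ about the two means. The bilinear term is uncorrelated with the linear terms, so
$$\mathsf{Var}(\mathbf x^\top\mathbf{By})\ge\mathsf{Tr}(\mathbf\Sigma_x\mathbf B\mathbf\Sigma_y\mathbf B^\top)\ge\gamma^2\sigma^2\,\mathsf{Tr}(\mathbf{PQ}')\ge0.02\gamma^2\sigma^2\ell.\qquad∎$$

### 3.2 Second moment calculations

**Proposition 1.** For every graph, $\mathsf E\widehat\Delta_1=\Delta$ and $\mathsf{Var}(\widehat\Delta_1)=\Delta(1/q-1)^3$.

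*Proof.* A triangle $\{u,v,w\}$ contributes
$$(S_{uu}+S_{vv}+S_{ww})-(S_{uu}S_{vv}+S_{vv}S_{ww}+S_{ww}S_{uu})+S_{uu}S_{vv}S_{ww}$$
to (2). Therefore
$$\Delta-\widehat\Delta_1=\sum_{\text{triangles }\{u,v,w\}}(1-S_{uu})(1-S_{vv})(1-S_{ww}).$$
The variables $1-S_{vv}$ are independent, with mean $0$ and variance $1/q-1$. Each summand thus has mean $0$ and variance $(1/q-1)^3$. Of two distinct triangles, one contains a node that the other does not, so their summands are uncorrelated. ∎

**Proposition 2.** We have $\mathsf E\widehat\Delta_2=\Delta$ and $\mathsf{Var}(\widehat\Delta_2)\le6M\kappa\Delta/k^2$. If $k=\kappa$, then $\widehat\Delta_2=\Delta$.

*Proof.* We claim that $\mathsf E(\hat f_w-f_w)^2\le3f_wd_w/q$. If $qd_w\le1$, the left side is $f_w^2\le f_wd_w^2\le f_wd_w/q$.

Otherwise $\hat f_w$ is a sum of $f_w$ variables of mean $1$ and variance at most $q^{-2}$, indexed by edges inside $\Gamma^+(w)$. Each such edge meets at most $2d_w$ others. Edges that meet give covariance at most $1/q$, and disjoint edges give covariance $0$. The variance is therefore at most $f_w/q^2+2f_wd_w/q\le3f_wd_w/q$, which proves the claim.

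Nodes with $d_w=0$ have $f_w=\hat f_w=0$. Hence, given $\mathcal S$, the mean of (3) is $\sum_wf_w=\Delta$. It follows that
$$\mathsf{Var}(\widehat\Delta_2)\le\frac{d_*}k\sum_{w:\,d_w>0}\frac{\mathsf E(\hat f_w-f_w)^2}{d_w}\le\frac{6M\Delta}{kq}=\frac{6M\kappa\Delta}{k^2}.$$
If $q=1$, then $\hat f_w=f_w$ for all $w$. ∎

**Proposition 3.** Suppose that Assumption 2 holds and $\Delta\ge\Delta_0$. Then
$$\mathsf EW=3(J+1)\Delta,\qquad\mathsf EW^*=\Delta,\qquad\mathsf{Var}(W^*)\le1400\,\alpha^2\Delta^2/\beta.$$

*Proof.* The sets $\mathcal U$ and $\mathcal U'$ are independent. In a trial of level $j$ at $w$, each of the $2t_w$ ordered triangles $(w,u,v)$ is thus a record with probability $\pi_j^2$. Every level contributes $\sum_wt_w=3\Delta$ to $\mathsf EW$. Let $o_w$ be the number of triangles owned by $w$. Each node has exactly one level, so $\mathsf EW^*=\sum_wo_w=\Delta$.

For the variance, note that $4^{-j}\le r_jp\le2$ and $\pi_j\ge r_jp/(1+r_jp)$. Hence $\pi_j\ge4^{-j}/2$ and $\pi_j\ge r_jp/3$. For $u\ne v$, a union bound over pairs of queries gives
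$$\mathsf P[u,v\in\mathcal U]\le\alpha(r_jp)^2\le9\alpha\pi_j^2,$$
and the same holds for $\mathcal U'$.

Fix a node $w$ of level $j$ with $o_w>0$. Let $\mu_w$ be the largest number of triangles owned by $w$ that share an edge at $w$. Let $G$ count the good records of a trial of level $j$ at $w$. There are $2o_w$ candidate pairs $(u,v)$, and each agrees in exactly one coordinate with at most $2\mu_w$ others. Therefore
$$\frac{\mathsf EG^2}{4\pi_j^4}\le81\alpha^2\,o_w\Big(o_w+\frac{\mu_w}{\pi_j}+\frac1{2\pi_j^2}\Big).\tag{5}$$

A triangle owned by $w$ uses only nodes $v$ with $t_v\ge t_w$, and there are at most $3\Delta/t_w$ such nodes. Thus
$$\mu_w\le3\Delta/t_w,\qquad o_w\le\min\{t_w,(3\Delta/t_w)^2\}\le(3\Delta)^{2/3}.$$
Write $\rho=\Delta/\Delta_0\ge1$. We bound the three terms in the bracket of (5).

- If $j<J$, then $o_w\le t_w<2\theta_j$. If $j=J$, then $\theta_J>\Delta_0^{2/3}/2$, so $o_w\le5\rho\theta_J$.
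- If $j=0$, then $\mu_w/\pi_0\le2o_w\le10\rho\theta_0$. If $j\ge1$, then $t_w\ge\theta_j$, so $\mu_w/\pi_j\le6\cdot4^j\Delta/\theta_j=6\rho\theta_j$.
- Since $8^j\le\sqrt{\Delta_0}$, we have $1/(2\pi_j^2)\le2\cdot16^j\le2\theta_j$.

The bracket is therefore at most $17\rho\theta_j$. Summing over the independent trials gives
$$\mathsf{Var}(W^*)\le\sum_{j=0}^J\frac N{m_j}\sum_{w\text{ of level }j}1377\,\alpha^2\rho\,\theta_jo_w\le\frac{1377\,\alpha^2\rho\Delta_0\Delta}\beta=\frac{1377\,\alpha^2\Delta^2}\beta.\qquad∎$$

### 3.3 Sample complexity

Recall that $\tau=\max\{1,\epsilon^2\Delta_0\}$.

**Theorem 1.** Under Assumption 1, there is an $(\epsilon,\delta)$-estimator of cost
$$O\Big(\frac{N\log N}{p\,\tau^{1/3}}\log\frac1\delta\Big).$$

*Proof.* Use $\widehat\Delta_1$ with $q=\min\{1,2\tau^{-1/3}\}$. If $q=1$, it is exact. Otherwise $\tau=\epsilon^2\Delta_0$, and Proposition 1 bounds the variance by $\Delta\tau/8\le\epsilon^2\Delta^2/8$. By Chebyshev's inequality the failure probability is at most $1/8$. The expected number of complete products is $2qN$, and Lemma 1 finishes the proof. ∎

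**Remark 1.** The same proof gives an additive guarantee, the form used in [1]. Given any upper bound $\overline\Delta$ on $\Delta$, take $q=\min\{1,2(\overline\Delta/\eta^2)^{1/3}\}$. Additive error $\eta$ then costs
$$O\big(p^{-1}(1+N\overline\Delta^{1/3}\eta^{-2/3})\log N\log(1/\delta)\big).$$

**Theorem 2.** Under Assumption 1, for graphs with at most $M$ edges and degeneracy at most $\kappa\le\sqrt{2M}$, there is an $(\epsilon,\delta)$-estimator of cost
$$O\Big(\frac{\log^2N}p\Big(\min\Big\{\kappa,\sqrt{\frac{M\kappa}\tau}\Big\}+\log N\Big)\log\frac1\delta\Big).$$

*Proof.* Use $\widehat\Delta_2$ with $k=\min\{\kappa,\lceil7\sqrt{M\kappa/\tau}\rceil\}$. If $k=\kappa$, it is exact. Otherwise $\tau>1$, and Proposition 2 bounds the variance by $\epsilon^2\Delta^2/8$.

It remains to compute the $g_w$. For each layer, the product with $\mathbf 1_{\mathcal S\cap V_j}$ gives the sizes $|\Gamma^+(w)\cap\mathcal S|$. Let $K$ be their maximum over all nodes. By Jensen's inequality,
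$$2^{\mathsf EK}\le\sum_w(1+q)^{d_w}\le Ne^{4k},$$
so $\mathsf EK=O(k+\log N)$.

Apply Lemma 2 to each set $\mathcal S\cap V_j$. This recovers $\Gamma^+(w)\cap\mathcal S$ for all $w$. Every edge $uv$ has $u\in\Gamma^+(v)$ or $v\in\Gamma^+(u)$, so all edges inside $\mathcal S$ are recovered too. These data determine every $g_w$. The expected total is $O((k+\log N)\log N)$ complete products, and Lemma 1 applies. ∎

**Theorem 3.** Under Assumptions 1 and 2, there is an $(\epsilon,\delta)$-estimator of cost
$$O\Big(\frac{\alpha^2}{\epsilon^2}\Big(\frac N{\Delta_0^{1/3}}+\frac N{p\,\Delta_0^{1/2}}+\frac{\log^2N}p\Big)\log\frac1\delta\Big).$$

*Proof.* Use $\widehat\Delta_3$ with $\beta=140000\,\alpha^2\epsilon^{-2}$ and $k=\lceil15000(J+1)\epsilon^{-2}\rceil$. By Proposition 3 and the inequalities of Chebyshev and Markov, each of the events
$$|W^*-\Delta|>\epsilon\Delta/2,\qquad W>75(J+1)\Delta$$
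has probability at most $1/25$.

Condition on trials for which neither event occurs. Then (4) has mean $W^*$ and variance at most $WW^*/k\le\epsilon^2\Delta^2/100$. It is within $\epsilon\Delta/2$ of $W^*$ except with probability $1/25$. The total failure probability is at most $3/25<1/8$.

The trials cost
$$2\sum_{j=0}^Jm_jr_j\le2\sum_{j=0}^J\Big(\frac{\beta N2^j}{\sqrt{\Delta_0}}+1\Big)\Big(\frac{4^{-j}}p+1\Big)=O\Big(\frac{\beta N}{p\sqrt{\Delta_0}}+\frac{\beta N}{\Delta_0^{1/3}}+\frac1p+\log N\Big).$$
The draws take $O(\epsilon^{-2}\log N)$ complete products. Now apply Lemma 1. ∎

### 3.4 Lower bounds

We begin with a two-party problem. Alice holds $\mathbf X\in\{0,1\}^{n_1\times n_2}$, Bob holds a binary matrix $\mathbf Y$ of the same shape, and both know $\mathbf Z\in\{0,1\}^{n_2\times n_2}$. They wish to estimate
$$F=\sum_{i,j,l}X_{ij}Z_{jl}Y_{il}.$$
Their protocol is deterministic given public randomness $\Omega$, which is independent of the inputs. Its transcript is $\Pi$.

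We use the standard rectangle property: for fixed $\Omega$, the input pairs that produce a given transcript form a product set. We also use the Hellinger metric, defined by $\mathsf h^2(P,Q)=1-\sum\sqrt{PQ}$. By [14, Lemma 6.2], if a uniform bit selects which of $P$ and $Q$ is sampled, then the mutual information between the bit and the sample is at least $\mathsf h^2(P,Q)$.

**Lemma 4.** Let $c_0=10^{-10}$ and $1\le t\le n_1n_2^2$. There are a matrix $\mathbf Z$ and a law for $(\mathbf X,\mathbf Y)$ such that $\mathsf EF^2\le t^2$ and the following holds. If $H(\Pi\mid\Omega)\le c_0n_1n_2$, then every function $\widehat F$ of $(\Omega,\Pi)$ satisfies $\mathsf E(\widehat F-F)^2\ge c_0t$.

*Proof.* Put $m=n_1n_2$. We construct the inputs together with an auxiliary variable $D$, given which $\mathbf X$ and $\mathbf Y$ are independent. The variable $D$ marks $\ell$ positions as *active*. Given $D$, the entries $\mathbf x,\mathbf y\in\{0,1\}^\ell$ in these positions are uniform. We arrange that $F=\mathbf x^\top\mathbf{By}$, where $\mathbf B$ has all singular values at least $\sigma$, and that
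$$\sigma^2\,\mathsf E\ell\ge t/24,\qquad I(\mathbf x,\mathbf y;\Pi\mid D,\Omega)\le72c_0\,\mathsf E\ell.\tag{6}$$

*Case 1: $t>m$.* Let $d=2^j-1$ be the largest number of this form with $d\le t/m$. Then $t/(3m)\le d\le n_2$. Let $\mathbf Z_0$ be the $d\times d$ matrix of inner products modulo $2$ of the nonzero vectors in $\mathbb F_2^j$. Over the reals, $\mathbf Z_0\mathbf Z_0^\top=2^{j-2}(\mathbf I+\mathbf{11}^\top)$.

Let $\mathbf Z$ consist of $\lfloor n_2/d\rfloor$ diagonal blocks $\mathbf Z_0$, padded with zeros. The active positions are those in the columns covered by the blocks, and all other entries are zero. Here $D$ is constant, $\ell\ge m/2$ and $F\le md\le t$. We can take $\sigma^2=d/4$. The information in (6) is at most $c_0m\le2c_0\ell$, so (6) holds.

*Case 2: $t\le m$.* Take $\mathbf Z=\mathbf I$ and $\lambda=t/(2m)\le1/2$. Independently for each position $e$, draw a type $D_e$ and then the pair $\xi_e=(X_e,Y_e)$:

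| type | probability | $\xi_e$ is uniform on |
|---|---|---|
| $*$ (active) | $\lambda$ | $\{00,01,10,11\}$ |
| $X$ | $(1-\lambda)/2$ | $\{00,10\}$ |
| $Y$ | $(1-\lambda)/2$ | $\{00,01\}$ |

Then $\mathbf B=\mathbf I$ and $\mathsf E\ell=t/2$. Also, $F$ is binomial with mean $t/8$, so $\mathsf EF^2\le t^2$. It remains to prove the second inequality in (6).

Let $I_e^*,I_e^X,I_e^Y$ be the values of $I(\xi_e;\Pi\mid\Omega,D_{-e},\xi_{<e})$ conditioned on the three types of $e$. By the chain rule,
$$c_0m\ge I(\mathbf X,\mathbf Y;\Pi\mid D,\Omega)\ge\tfrac14\sum_e(I_e^X+I_e^Y).\tag{7}$$
Given $D$, the $\xi_e$ are independent, so additional conditioning on earlier inactive positions can only increase the information about $\xi_e$. The chain rule over the active positions therefore gives
$$I(\mathbf x,\mathbf y;\Pi\mid D,\Omega)\le\lambda\sum_eI_e^*.\tag{8}$$

Fix a value of $(\Omega,D_{-e},\xi_{<e})$, whose law does not depend on $D_e$. Let $P_z$ be the law of $\Pi$ given $\xi_e=z$, and let $\bar P$ be the average of these four laws. The remaining entries of Alice and Bob are independent, so the rectangle property gives $P_{00}P_{11}=P_{01}P_{10}$ pointwise. Hence
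$$\mathsf h^2(P_{11},P_{00})=\mathsf h^2(P_{10},P_{01})\le2\mathsf h^2(P_{10},P_{00})+2\mathsf h^2(P_{01},P_{00}).$$

Relative entropy in nats is at most the $\chi^2$ divergence. For an active position, the information in nats is thus at most
$$\frac14\sum_z\sum\frac{(P_z-\bar P)^2}{\bar P}\le\frac14\sum_z\sum\frac{(P_z-P_{00})^2}{\bar P}\le4\sum_z\mathsf h^2(P_z,P_{00}).$$
Here the inner sums run over transcripts, and the last step uses $(\sqrt{P_z}+\sqrt{P_{00}})^2\le8\bar P$ for $z\ne00$. The right side is at most $12[\mathsf h^2(P_{10},P_{00})+\mathsf h^2(P_{01},P_{00})]$.

Apply [14, Lemma 6.2], convert to bits, and average over the fixed variables. We obtain $I_e^*\le18(I_e^X+I_e^Y)$. Together with (7) and (8), this proves (6).

*Conclusion in both cases.* Given a value of $(D,\Omega,\Pi)$, the vectors $\mathbf x$ and $\mathbf y$ are independent by the rectangle property. Let $g\ge0$ be $2\ell$ minus the sum of their entropies under this conditioning. By (6), $\mathsf Eg\le72c_0\mathsf E\ell$, and so
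$$\mathsf E[\ell\,;\,g>\ell/100]\le100\,\mathsf Eg\le\tfrac12\mathsf E\ell.$$
Lemma 3 applies whenever $g\le\ell/100$. Therefore
$$\mathsf E(\widehat F-F)^2\ge\mathsf E\,\mathsf{Var}(F\mid D,\Omega,\Pi)\ge10^{-8}\sigma^2\,\mathsf E\ell\ge c_0t.\qquad∎$$

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c$, $1\le\Delta_0\le cN^3$ and $b\ge\log_2N$. Consider an $(\epsilon,1/3)$-estimator of cost at most $n$ whose query vectors have integer entries in $[-2^b,2^b]$. It may know the law of $\mathcal T$.

(a) For every law of $\mathcal T$,
$$n\ge\frac c{b\log N}\cdot\frac N{\tau^{1/3}}.$$

(b) For every law satisfying Assumption 1, if $\epsilon^2\Delta_0\le cN^2$, then
$$n\ge\frac c{b\log N}\cdot\frac N{p\,\tau^{1/2}}.$$

(c) If $\mathcal T=[N]$ with probability $p$ and $\mathcal T=\emptyset$ otherwise, then
$$n\ge\frac c{b\log N}\cdot\frac N{p\,\tau^{1/3}}.$$

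*Proof.* Put $\zeta=162\epsilon^2\Delta_0/c_0$. For (a) and (c), take $a=s=\lceil\zeta^{1/3}\rceil$. For (b), take $a=1$ and $s=\lceil\zeta^{1/2}\rceil$. Let $\nu=as^2$, so that $\zeta\le\nu\le\max\{1,8\zeta\}$.

Note that $N\ge c^{-1/3}$. For $c$ small enough, the hypotheses give $\nu\le\Delta_0$ and $s\le N/4$. Set
$$n_1=\lfloor N/(4a)\rfloor,\qquad n_2=\lfloor N/(4s)\rfloor,\qquad t=\Delta_0/\nu.$$
Then $1\le t\le N^3/(512\nu)\le n_1n_2^2$, so we may take $\mathbf X,\mathbf Y,\mathbf Z$ from Lemma 4.

*The graph.* Form $n_1$ classes $\mathcal A_i$ of $a$ nodes each. Form also $n_2$ classes $\mathcal B_j$ and $n_2$ classes $\mathcal C_l$ of $s$ nodes each. Join $\mathcal A_i$ completely to $\mathcal B_j$ if $X_{ij}=1$. Join $\mathcal A_i$ completely to $\mathcal C_l$ if $Y_{il}=1$, and $\mathcal B_j$ completely to $\mathcal C_l$ if $Z_{jl}=1$.

At least $N/4$ nodes remain. On these, place a fixed complete tripartite graph with parts of size $\lceil\Delta_0^{1/3}\rceil$, leaving the rest isolated. It has $\Delta'\in[\Delta_0,8\Delta_0]$ triangles. Thus
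$$\Delta=\Delta'+\nu F\ge\Delta_0,\qquad\mathsf E\Delta^2\le81\Delta_0^2.$$

*The error.* Take the median of $O(\log N)$ runs of the estimator, so that the failure probability is at most $N^{-7}$, and clip it to $[0,N^3]$. Call the result $\widehat\Delta$. Since $\nu\ge\zeta$ and $N$ is large,
$$\mathsf E(\widehat\Delta-\Delta)^2\le81\epsilon^2\Delta_0^2+1/N<c_0\nu\Delta_0=c_0\nu^2t.$$
Hence $\widehat F=(\widehat\Delta-\Delta')/\nu$ has mean squared error below $c_0t$.

*The simulation.* Alice and Bob take the estimator's random choices and all row sets as public randomness. The rows of $\mathbf A$ within a class are equal. For each query and each class that meets $\mathcal T$, Alice announces the contribution of the $\mathbf X$-edges to the corresponding entry of the product, and Bob announces that of the $\mathbf Y$-edges. Both know all other edges. They therefore both learn the answer and can form the next query.

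Each announcement takes $O(b)$ bits, and there are at most $N/a$ classes. Thus
$$H(\Pi\mid\Omega)=O\big(n\,b\log N\cdot\mathsf E\min\{|\mathcal T|,N/a\}\big).$$
By Lemma 4, the left side exceeds $c_0n_1n_2\ge c_0N^2/(64as)$.

In (a) the expectation is at most $N/s$, and in (c) it equals $pN/s$. In both cases $a=s=O(\tau^{1/3})$. In (b) it equals $pN$, with $a=1$ and $s=O(\tau^{1/2})$. The three bounds follow. ∎

**Remark 2.** Take $b=O(\log N)$ and $\delta=1/3$. The law in (c) also has equal pair probabilities, as required in [1]. Theorems 1 and 4(c) show that the complexity in the worst case over laws is $\widetilde\Theta(N/(p\tau^{1/3}))$.

Now fix $\alpha$ and $\epsilon\le c$, and let $\Delta_0\le N^2$. Theorems 3, 4(a) and 4(b) show that, for *every* law satisfying Assumptions 1 and 2, the complexity is
$$\widetilde\Theta\Big(\frac N{\Delta_0^{1/3}}+\frac N{p\,\Delta_0^{1/2}}\Big).$$
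So, up to logarithmic factors, missing entries begin to matter exactly at $p=\Delta_0^{-1/6}$.

## 4 Examples

The table evaluates the bounds for fixed small $\epsilon$ and fixed $\delta$, omitting logarithms. Its entries are consequences of the theorems, not measurements. The first three rows have $M=\Theta(N^2)$ and $\Delta_0=N^{3/2}$. The last has $M=N^{3/2}$, $\kappa=N^{1/2}$ and $\Delta_0=N^{7/4}$. For $p<1$, the products used by Hutch++ are completed as in Lemma 1.

| Setting | Hutch++ bound (1) | This paper | Lower bound |
|---|---|---|---|
| Dense, $p=1$ | $N$ | $N^{1/2}$ (Theorem 1) | $N^{1/2}$ |
| Dense, $p=N^{-1/4}$, all rows or none | $N^{5/4}$ | $N^{3/4}$ (Theorem 1) | $N^{3/4}$ |
| Dense, $p=N^{-1/4}$, independent rows | $N^{5/4}$ | $N^{1/2}$ (Theorem 3) | $N^{1/2}$ |
| Sparse, $p=1$ | $N^{1/3}$ | $N^{1/8}$ (Theorem 2) | not determined |

## 5 Conclusion

We have replaced the sample-complexity bound of [1] by an explicit one with dependence $\epsilon^{-2/3}$ on the accuracy and $1/p$ on the arrival probability. Up to logarithmic factors, it is optimal in the worst case among all adaptive algorithms with logarithmic precision. For weakly correlated arrivals, fixed accuracy and $\Delta_0\le N^2$, we have also found the threshold at which missing entries start to increase the cost.

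Three questions remain open. We have not shown that Theorem 2 is tight. The dependence on $\epsilon$ in Theorem 3 does not match Theorem 4. Finally, the factor $\log(1/\delta)$ comes from taking medians and may not be optimal.
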